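# When Do All Rivals Collaborate? Productivity Thresholds in R&D Networks with Heterogeneous Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cournot R&D network model of Goyal and Moraga-González (2001) with the heterogeneous productivities of Heydari, Kanik and Montoya-Blandón (2025), for $n\ge3$ firms and under the latter's lower bound on the cost of R&D. In every network, a firm gains from a link exactly when its partner's productivity exceeds a threshold. We locate this threshold up to a bounded factor that tends to one as R&D becomes costly. The complete network is pairwise stable if and only if the ratio of lowest to highest productivity reaches an explicit cutoff close to $\sqrt{3/(4n-2)}$. For $n\ge4$, it is the *only* stable network once this ratio reaches $1/\sqrt2$, and no smaller constant works for all admissible costs. For suitable productivities and large costs, no network is stable. With two types and a large enough gap, the positive assortative network is uniquely stable. If, in addition, the market is large and both types have fixed positive shares, closing the gap lowers welfare.

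## 1 Introduction

An R&D alliance gives a firm access to a rival's discoveries and gives the rival access to its own. It also changes how much every firm in the industry invests. Whether an alliance pays therefore depends on the whole network, which makes stable networks hard to identify even when firms are identical.

In this paper, we analyze linking decisions on arbitrary networks in the model of Goyal and Moraga-González (2001), as extended to heterogeneous R&D productivities by Heydari, Kanik and Montoya-Blandón (2025, henceforth HKM). The main stability result of HKM, their Proposition 3, concerns the complete network. For each productivity profile, it gives thresholds $\theta^*\le\theta^{**}$ in $(0,1)$ such that this network is unstable if some productivity is below $\theta^*$, and stable if all are at least $\theta^{**}$. The thresholds are not quantified. The stability of other networks is examined by simulation and by computer-assisted calculation for four firms.

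We strengthen this result in three ways, keeping HKM's lower bound on the cost of R&D and allowing any number $n\ge3$ of firms unless stated otherwise.

First, a threshold rule governs every link of every network (Proposition 2). The threshold is always below the firm's own productivity. Up to a bounded factor, the ratio of the two depends only on $n$ and on the degrees of the two partners.

Second, the two thresholds of HKM can be replaced by a single explicit cutoff (Proposition 3). Relative to the highest productivity, it equals $\sqrt{3/(4n-2)}$ up to a factor $1+O(n^{-2})$, whatever the other productivities are.

Third, we pass from stability to uniqueness (Proposition 4). If $n\ge4$ and all productivities are within a factor $\sqrt2$ of each other, every link in every network benefits both partners, so only the complete network is stable. For each $n\ge4$, no larger factor works for all admissible costs. Uniqueness for general $n$ was left open by Goyal and Moraga-González (2001) even for identical firms (see HKM, Section 3). Our results settle it within HKM's cost range.

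The threshold rule also describes what happens when productivity gaps are large. For suitable profiles and large costs, no stable network exists (Proposition 5). With two types, we give explicit conditions under which the networks seen in HKM's simulations are stable, or uniquely stable (Proposition 6). Under a condition on the numbers of firms of each type, we then prove a form of their "productivity puzzle" that requires no equilibrium selection (Proposition 7).

The main difficulty is that efforts readjust after a link changes. Goyal and Joshi (2003) obtain uniqueness of the complete network when each link lowers costs by a fixed amount. Sadler and Golub (2021) derive general structure results when actions are held fixed during a link deviation. Zirulia (2005) allows endogenous effort and technological heterogeneity with three or four firms, and Mauleon et al. (2023) find two-component networks under a different specification of spillovers. Like Ballester et al. (2006) and König et al. (2019), we separate local complementarities from market-wide substitution. Our additional step is an exact identity for the gain from a link, in which the responses of third parties enter through weights that can be signed and bounded on all networks. The threshold rule beyond the complete network, the two-type networks and the puzzle were all suggested by HKM's simulations.

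Section 2 presents the model and the main results. Section 3 treats two-type economies, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model

The firms are $\mathcal N=\{1,\dots,n\}$, with $n\ge3$, and we write $N:=n+1$. Firm $i$ has R&D productivity $\theta_i\in(0,1]$. The game has three stages.

1. **Network Formation.** Firms form an undirected network $\mathbf G$ of costless links. Firm $i$ has degree $d_i$, and $\mathcal N[i]$ consists of $i$ and its partners.
2. **R&D Investment.** Firm $i$ chooses effort $e_i$ at cost $\phi e_i^2$. With $x_l:=\theta_le_l$, its marginal production cost is $\bar c-\sum_{l\in\mathcal N[i]}x_l$.
3. **Product Market Competition.** Firms choose quantities $q_i$, facing the price $\alpha-\sum_lq_l$, where $\alpha>\bar c$.

As in HKM, second-stage payoffs are given by the interior Cournot formulas. Profits are proportional to $(\alpha-\bar c)^2$, so we set $\alpha-\bar c=N$. We impose the normalization $\max_i\theta_i=1$ only where we say so.

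### 2.1 Equilibrium Characterization

#### 2.1.1 Market Competition

Let $u$ be the price minus $\bar c$. Cournot outputs satisfy

$$q_i=u+\sum_{l\in\mathcal N[i]}x_l,\qquad u=N-\sum_lq_l. \tag{1}$$

Put $m_l:=n-d_l$, so that $|\mathcal N[l]|=N-m_l$. Let $H_{il}=1$ if $l\notin\mathcal N[i]$, and $H_{il}=0$ otherwise. Then (1) is equivalent to

$$u=1-\sum_l\Big(1-\frac{m_l}N\Big)x_l,\qquad q_i=1+\sum_l\Big(\frac{m_l}{N}-H_{il}\Big)x_l. \tag{2}$$

Firm $i$ earns $q_i^2-\phi e_i^2$.

#### 2.1.2 Equilibrium R&D Efforts

Define $a_i:=\theta_i^2/(N^2\phi)$. For $\phi\ge1$, profit is strictly concave in own effort. The first-order conditions and the resulting profits are

$$x_i=Na_im_iq_i,\qquad \pi_i=(1-a_im_i^2)\,q_i^2. \tag{3}$$

Equilibrium outputs therefore solve

$$\mathbf q=\mathbf 1+\mathbf B\mathbf q,\qquad B_{il}:=a_lm_l\,(m_l-NH_{il}). \tag{4}$$

**Proposition 1 (Exact cost bound).** *System (4) has a unique and strictly positive solution for every network and every productivity profile if and only if $\phi>\lfloor N^2/4\rfloor/N$.*

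This bound is asymptotic to $n/4$. The sufficient condition in Proposition 1 of HKM is $\phi>\underline\phi$, where $\underline\phi$ is asymptotic to $2n$. Our stability results use their range, so from now on we assume

$$\phi\ \ge\ \underline\phi:=\frac{n\,[2(n-1)^2+n]}{(n+1)^2}. \tag{5}$$

Note that $\underline\phi>\max\{2,N/4\}$.

#### 2.1.3 R&D Network Formation

Let $\mathbf G_{+ij}$ and $\mathbf G_{-ij}$ denote $\mathbf G$ with and without the link $ij$, and let $\Delta^{ij}\pi_i(\mathbf G):=\pi_i(\mathbf G_{+ij})-\pi_i(\mathbf G_{-ij})$. A network is *pairwise stable*, or simply *stable*, if no firm strictly gains from deleting one of its links, and no absent link benefits one endpoint strictly and the other weakly (Jackson and Wolinsky, 1996). Define

$$\kappa(m,s):=\frac{2m+1}{2\,[(n-1)s+n]},\qquad \Lambda:=1+10\,\underline\phi/\phi. \tag{6}$$

**Proposition 2 (Link thresholds in arbitrary networks).** *Let $n\ge3$ and $\phi\ge\underline\phi$. Fix a network $\mathbf G$, firms $i\ne j$, and all productivities other than $\theta_j$. There is a unique $\theta^*_{ij}(\mathbf G)\in(0,\theta_i)$ such that $\Delta^{ij}\pi_i(\mathbf G)$ has the sign of $\theta_j-\theta^*_{ij}(\mathbf G)$ for all $\theta_j\in(0,1]$. With $m:=n-d_i(\mathbf G_{+ij})$ and $s:=n-d_j(\mathbf G_{+ij})$, it satisfies*

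$$\text{(i)}\quad\Big(\frac{\theta^*_{ij}(\mathbf G)}{\theta_i}\Big)^2<\frac{\phi}{2(\phi-\theta_i^2)},\qquad\qquad\text{(ii)}\quad\frac{\kappa(m,s)}{\Lambda}\le\Big(\frac{\theta^*_{ij}(\mathbf G)}{\theta_i}\Big)^2\le\Lambda\,\kappa(m,s).$$

Lemma 3 of HKM gives the existence of such a threshold when $\mathbf G$ is complete. In terms of the unscaled cost coefficients $\phi_l=\phi/\theta_l^2$, part (i) says that firm $i$ welcomes any partner with $\phi_j\le2(\phi_i-1)$, whatever the rest of the economy looks like.

Part (ii) becomes exact as $\phi/n\to\infty$, uniformly over networks and profiles. In that limit, a firm is most demanding when it has few partners and the candidate has many. We have not optimized the constant 10 in $\Lambda$.

The weakly less productive firm in a pair always strictly gains from the link. The other firm therefore decides, which gives the following characterization.

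**Corollary 1.** *Under (5), $\mathbf G$ is stable if and only if, for all $i\neq j$ with $\theta_i\ge\theta_j$, the link $ij$ is present exactly when $\theta_j\ge\theta^*_{ij}(\mathbf G)$. In particular, equally productive firms are linked in every stable network. With $n\ge3$ identical firms, the complete network $\mathbf G^C$ is the unique stable network.*

For the complete network, these conditions reduce to one inequality.

**Proposition 3 (Exact threshold for complete network stability).** *Let $n\ge3$, $\phi\ge\underline\phi$ and $1=\theta_1\ge\dots\ge\theta_n$. Put $a:=1/(N^2\phi)$ and $Q:=a\sum_{l=2}^{n-1}\theta_l^2$. The quadratic equation*

$$1-Q-4a(1+t)-4Na^2t\,[N(1-Q)-4]=\sqrt{\tfrac{1-4a}{1-a}}\;[1-Q-a(1+t)]\,(1-2Nat) \tag{7}$$

*has exactly one root $t\in(0,1)$. Let $\theta^C:=\sqrt t$. Then $\mathbf G^C$ is stable if and only if $\theta_n\ge\theta^C$. Moreover,*

$$\frac{3}{4n-2}<(\theta^C)^2<\frac{3}{4n-2}\cdot\frac{N\phi}{N\phi-4}. \tag{8}$$

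Proposition 3 of HKM thus holds with $\theta^*=\theta^{**}=\theta^C$. The bounds (8) do not depend on the profile. With twenty firms, for instance, $0.196<\theta^C<0.197$ for every profile and every admissible cost.

In a large market, the complete network therefore survives very wide productivity gaps. Excluding all other networks requires a much narrower gap.

**Proposition 4 (Sharp threshold for uniqueness).** *Let $n\ge4$.*

*(i) If $\phi\ge\underline\phi$ and $\min_l\theta_l\ge\max_l\theta_l/\sqrt2$, then $\Delta^{ij}\pi_i(\mathbf G)>0$ for every network $\mathbf G$ and all $i\ne j$. Hence $\mathbf G^C$ is the unique stable network.*

*(ii) If $0<\theta<1/\sqrt2$ and the profile is $(1,\theta,\dots,\theta)$, then an incomplete network is stable for all sufficiently large $\phi$.*

The restriction $n\ge4$ is needed. Take $n=3$, $\phi=\underline\phi=33/16$ and squared productivities $(1,\frac12,\frac12)$, with only the link $23$ present. Solving (4) shows that adding a link lowers firm 1's profit from about $1.058$ to about $1.051$, so this network is stable. For three firms, Proposition 2(i) still gives uniqueness when $\min_l\theta_l^2\ge\phi/[2(\phi-1)]$.

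When the complete network is unstable, there may be no stable network to replace it.

**Proposition 5 (Nonexistence).** *For every $n\ge3$, there is a productivity profile for which no network is stable when $\phi$ is sufficiently large.*

Nonexistence is known in general network formation games (Jackson and Watts, 2002). Here it comes from three firms. The leader accepts the middle firm only if the latter has no other partner, and the middle firm accepts the laggard only if it is linked to the leader.

## 3 Stability and Welfare with Two Types

Suppose that $n_H\ge1$ firms have productivity $1$ and that $n_L=n-n_H\ge1$ firms have productivity $\theta<1$. For $0\le h\le n_H$, let $\mathbf G^h$ be a network in which each type forms a clique, $h$ high types have no low-type partner, and the other high types are linked to everyone. Then $\mathbf G^0=\mathbf G^C$, and $\mathbf G^{n_H}$ is the positive assortative network $\mathbf G^{PA}$. The remaining $\mathbf G^h$ are the intermediate networks that HKM find for four and six firms.

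**Proposition 6 (Stability regions).** *Let $n\ge3$ and $\phi\ge\underline\phi$.*

*(i) If $\theta^2<\kappa(1,n_H)/\Lambda$, then $\mathbf G^{PA}$ is the unique stable network.*

*(ii) $\mathbf G^{PA}$ is stable if $\theta^2<\kappa(n_L,n_H)/\Lambda$, and unstable if $\theta^2\ge\Lambda\kappa(n_L,n_H)$.*

*(iii) For $0<h<n_H$, $\mathbf G^h$ is stable if $\Lambda\kappa(1,h+1)\le\theta^2<\kappa(n_L,h)/\Lambda$.*

*(iv) If $\theta^2\ge\Lambda\kappa(n_L,1)$, then $\mathbf G^C$ is the unique stable network.*

When $n_H\ge2$, taking $h=n_H-1$ and $h=1$ in (iii) shows that the cutoffs in (i) and (iv) are sharp in the limit $\phi\to\infty$.

### 3.1 Welfare Comparison

Welfare is $W:=\frac12(\sum_lq_l)^2+\sum_l\pi_l$. HKM observe numerically that higher productivity can lower welfare by changing the stable network. The next result proves this for pairs of economies that each have exactly one stable network.

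**Proposition 7 (Productivity puzzle).** *Let $n\ge4$ and $\phi\ge\underline\phi$. Consider a two-type economy with $\theta^2<\kappa(1,n_H)/\Lambda$ and*

$$n_H(n_H-1)(n_L+1)\ge n^2+2. \tag{9}$$

*Raise the productivities of the low types to any values in $[1/\sqrt2,1]$. Then the unique stable network changes from $\mathbf G^{PA}$ to $\mathbf G^C$, and welfare strictly falls.*

With equal shares, (9) holds for every even $n\ge10$. For any fixed share of high types in $(0,1)$, it holds for all large $n$. Welfare falls even if every low type catches up completely.

## 4 Conclusion

Under the cost bound (5), linking incentives follow a threshold rule on every network. Stability of the complete network requires a productivity ratio of order $n^{-1/2}$, whereas guaranteeing its uniqueness for $n\ge4$ requires the ratio $1/\sqrt2$. In between, several networks can be stable.

Two questions remain open. Our stability results do not cover costs between the bound of Proposition 1 and $\underline\phi$. We also do not determine which profiles admit a stable network.

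## References

Ballester, C., A. Calvó-Armengol, and Y. Zenou (2006). Who's who in networks. Wanted: The key player. *Econometrica* 74, 1403–1417.

Goyal, S. and S. Joshi (2003). Networks of collaboration in oligopoly. *Games and Economic Behavior* 43, 57–85.

Goyal, S. and J. L. Moraga-González (2001). R&D networks. *RAND Journal of Economics* 32, 686–707.

Heydari, M. S., Z. Kanik, and S. Montoya-Blandón (2025). The R&D productivity puzzle: Innovation networks with heterogeneous firms. arXiv:2512.23337.

Jackson, M. O. and A. Watts (2002). The evolution of social and economic networks. *Journal of Economic Theory* 106, 265–295.

Jackson, M. O. and A. Wolinsky (1996). A strategic model of social and economic networks. *Journal of Economic Theory* 71, 44–74.

König, M. D., X. Liu, and Y. Zenou (2019). R&D networks: Theory, empirics, and policy implications. *Review of Economics and Statistics* 101, 476–491.

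Mauleon, A., J. J. Sempere-Monerris, and V. Vannetelbosch (2023). R&D network formation with myopic and farsighted firms. *Journal of Economic Behavior and Organization* 208, 203–229.

Sadler, E. and B. Golub (2021). Games on endogenous networks. arXiv:2102.01587.

Zirulia, L. (2005). R&D networks with heterogenous firms. Working paper, CESPRI, Bocconi University.

## Appendix A. Proofs

After fixing notation, we prove the propositions in order. Four supporting lemmas follow at the end. Of the propositions, they use only Proposition 1.

**Constants.** Put

$$\varepsilon:=\frac{\underline\phi}{\phi},\quad \bar a:=\frac1{n(2n^2-3n+2)},\quad \xi:=\frac{n+1}{2n^2-4n+1},\quad U:=\frac1{2n-1},\quad L:=\frac1{4(n-2)}.$$

Under (5), $\varepsilon\le1$ and $a_l\le\varepsilon\bar a$ for all $l$. Clearing denominators verifies that, for $n\ge3$,

$$nN\bar a=\frac{\xi}{1+\xi}\le\frac4{11},\qquad (n-2)\xi\le1,\qquad (n-1)\xi\le\frac87, \tag{A1}$$

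$$n(n-1)\bar a\le U,\qquad n(n-2)\bar a\le U-2U^2,\qquad U/2\le L\le2U, \tag{A2}$$

$$N^2(n-3)+\frac49N^3=\frac1{\bar a}-\frac{5n(n-3)^2+6n+23}{9}<\frac1{\bar a}. \tag{A3}$$

For $n\ge4$, we also have $\xi\le5/17$ and $L\le U$.

**Notation for a pair.** Given $i\ne j$, let $m,s\in\{1,\dots,n-1\}$ be as in Proposition 2. Among the other firms, let $I$ contain those linked to $i$ but not $j$, let $J$ contain those linked to $j$ but not $i$, and let $O$ contain those linked to neither. With $\nu:=|I|$ and $\mu:=|O|$, we have $s=1+\nu+\mu$ and $m=1+|J|+\mu$. Put

$$k:=n-1-m=d_i(\mathbf G_{-ij}),\quad b:=(n-1)s+n,\quad \tau:=Na_i,\quad \lambda:=\sqrt{\frac{1-a_i(m+1)^2}{1-a_im^2}}.$$

When a pair is fixed, $q_l$, $x_l$ and $u$ refer to $\mathbf G_{-ij}$, and $q_l^+$ refers to $\mathbf G_{+ij}$. By (3), $\Delta^{ij}\pi_i$ has the sign of $q_i^+-\lambda q_i$. Lemma 3 constructs numbers $V$ and $C$ such that this is also the sign of

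$$\Gamma:=2a_jq_jV-a_iq_iC.$$

Lemma 4 shows that $V>0$, and compares $V$ and $C$ through an intermediate quantity $V_1$.

Finally, let $z\ge u$ be the sum of $u$ and the $x_l$ of the common partners of $i$ and $j$. By (1), (3) and Lemma 1,

$$[1-(m+1)\tau]\,q_i=z+\sum_{l\in I}x_l\le(1+\nu\xi)z,\qquad q_j=z+x_j+\sum_{l\in J}x_l. \tag{A4}$$

### Proof of Proposition 1

Let $\phi>\lfloor N^2/4\rfloor/N$. We allow some productivities to be zero. Put $w_l:=Na_lm_l$ and $K_{lh}:=w_l(1-H_{lh})$. The first equations of (1) and (3) give $\mathbf x=u\mathbf w+\mathbf K\mathbf x$.

The matrix $\mathbf K$ is nonnegative, with row sums $Na_lm_l(N-m_l)\le\lfloor N^2/4\rfloor/(N\phi)<1$. Hence $\mathbf x=u\sum_{r\ge0}\mathbf K^r\mathbf w$, and $q_l=uy_l$ for numbers $y_l\ge1$ that do not depend on $u$. The second equation of (1) then gives $u=N/(1+\sum_ly_l)>0$. So the solution exists, is unique, and has positive outputs.

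Now let $\phi\le\lfloor N^2/4\rfloor/N$. Take a clique of $\lfloor N/2\rfloor$ firms with productivity 1, and isolate the other firms. Give the latter productivities so small that $Nna_l<1$. Suppose all outputs are positive. Summing (1) over the clique gives

$$\Big(1-\frac{\lfloor N^2/4\rfloor}{N\phi}\Big)\sum_{l\in\text{clique}}q_l=\lfloor N/2\rfloor\,u,$$

so $u\le0$. An isolated firm gives $u=(1-Nna_l)q_l>0$, a contradiction. ∎

### Proof of Proposition 2

*Step 1: a sufficient condition for a gain.* We claim that

$$q_jV>(1-n\tau)\,q_iC. \tag{A5}$$

By (A4), $(1+\nu\xi)q_j\ge(1-n\tau)q_i$. By Lemma 4(b), $V_1>\max\{C,0\}$. So (A5) holds whenever $V\ge(1+\nu\xi)V_1$. For $n\ge4$, this follows from Lemma 4(c), since $\xi<3/8$. For $n=3$ and $\nu=0$, it follows from (A11), because any summand there is at least $4-\frac{14}5-1>0$.

In the remaining case, $n=3$ and the third firm $l$ is linked only to $i$. Then $m=1$, $s=2$ and $q_l=q_i$. Since $a_l\le1/33$,

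$$q_j\ge u=(1-8a_i-8a_l)q_i\ge\tfrac34(1-3\tau)q_i.$$

By (A11) and (A13), $V=7-5\sigma_j-\sigma_l$ and $C<3+7\sigma_l-9\sigma_j$, where $\sigma_j,\sigma_l\in[0,\frac15]$. Thus $\frac34V-C>\frac94-\frac{31}{20}>0$, and (A5) holds here too.

Since $V>0$, (A5) gives $\Gamma>0$ whenever $2a_j(1-n\tau)\ge a_i$. As $n\tau<\theta_i^2/\phi$, firm $i$ strictly gains whenever $\theta_j^2/\theta_i^2\ge\phi/[2(\phi-\theta_i^2)]$. This bound is below 1 because $\phi>2$.

*Step 2: single crossing.* Let $a_j$ vary over $[0,1/(N^2\phi)]$. It enters only column $j$ of $\mathbf B$, and does so linearly. By Cramer's rule, $q_i^+$ and $q_i$ are ratios of affine functions of $a_j$. Their denominators do not vanish on this interval, by the proof of Proposition 1. Since $\lambda$ does not depend on $a_j$, the difference $q_i^+-\lambda q_i$ has the sign of a polynomial in $a_j$ of degree at most two.

At $a_j=0$, Lemma 4(a) gives $C>0$, so the polynomial is negative. At the right endpoint it is positive by Step 1. It therefore has exactly one zero in the interval, and changes sign there. This zero defines $\theta_{ij}^*(\mathbf G)$, and Step 1 gives (i).

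*Step 3: location.* By (1), Lemma 1 and (A1), both $q_i$ and $q_j$ lie in $[u,(1+\frac87\varepsilon)u]$. At the threshold, $r:=a_j/a_i$ satisfies $2r(q_j/q_i)V=C$. Lemma 4(a) and $nNa_i\le\frac4{11}\varepsilon$ then give

$$2rb\,(1-\tfrac\varepsilon2)\le(2m+1)(1+\tfrac87\varepsilon)(1+\tfrac32\varepsilon),$$

$$(2m+1)(1-\tfrac\varepsilon2)\le2rb\,\big[(1+\tfrac87\varepsilon)(1+\tfrac\varepsilon2)+\tfrac4{11}\varepsilon\big].$$

Hence $r/\kappa(m,s)$ and its reciprocal are both at most

$$F(\varepsilon):=\frac{(1+\frac87\varepsilon)(1+\frac32\varepsilon)}{1-\frac\varepsilon2}.$$

The function $F$ is convex on $[0,1]$, with $F(0)=1$ and $F(1)=75/7<11$. So $F(\varepsilon)\le1+10\varepsilon=\Lambda$. ∎

### Proof of Proposition 3

Let $T:=1-\sum_la_l\in[\frac{10}{11},1]$. Fix a pair, and write $v=a_i$ and $w=a_j$. In $\mathbf G^C$, every output equals $1/T$. In $\mathbf G^C_{-ij}$, the other firms have a common output $P$, and (4) becomes

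$$q_i=P-2Nwq_j,\qquad q_j=P-2Nvq_i,\qquad (T+v+w)P=1+4vq_i+4wq_j.$$

Solving, as in Lemma 2 of HKM, gives

$$q_i=\frac{1-2Nw}{T-3(v+w)-4Nvw[N(T+v+w)-4]}.$$

The denominator is positive because $q_i$ and the numerator are. With $\lambda(v)=\sqrt{(1-4v)/(1-v)}$, the gain $\Delta^{ij}\pi_i$ therefore has the sign of

$$\Psi(v,w):=T-3(v+w)-4Nvw[N(T+v+w)-4]-\lambda(v)T(1-2Nw).$$

*The decisive pair.* Hold $T$ fixed and let $v,w\in[0,\bar a]$. Since $\bar a\le1/33$, we have $\lambda>0.95$ and $-\lambda'=3/[2\lambda(1-v)^2]\in[\frac32,2]$. Also $N\bar a\le4/33$, and both square brackets below lie in $[-\frac4{11},n]$. Using (A1),

$$\partial_v\Psi=-3-4Nw[N(T+2v+w)-4]-\lambda'T(1-2Nw)\le-3+\tfrac{16}{33}\cdot\tfrac4{11}+2<0,$$

$$\partial_w\Psi=-3-4Nv[N(T+v+2w)-4]+2N\lambda T\ge-3-\tfrac{16}{11}+6>0.$$

Thus $\Psi(a_i,a_j)\ge\Psi(a_1,a_n)$ for every pair, and $\mathbf G^C$ is stable if and only if $\Delta^{1n}\pi_1\ge0$. By Proposition 2, this means $\theta_n\ge\theta_{1n}^*(\mathbf G^C)$. Equation (7) is the indifference condition $\Psi(a,at)=0$ with $T=1-Q-a(1+t)$. Its only root in $(0,1)$ is therefore $\theta^*_{1n}(\mathbf G^C)^2$.

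*The bounds.* At the root, with $\lambda=\lambda(a)$, we have $tY=X$, where

$$X:=3-\frac{T(1-\lambda)}a,\qquad Y:=2N\lambda T-3-4Na[N(1-Q)-4].$$

Here $1-na\le T<1-a$ and $\frac32a\le1-\lambda\le2a$. Also $(1-a)(1-\lambda)/a=3/(1+\lambda)$. Hence

$$\tfrac32\lambda<\frac{3\lambda}{1+\lambda}<X\le\tfrac32(1+na).$$

Using $T\le1-Q$, $N\ge4$ and $2Na<\lambda$, we get

$$Y\le2N\lambda-3-2NQ(\lambda-2Na)\le(2n-1)\lambda.$$

Using $\lambda T\ge1-(n+2)a$ and $N(1-Q)-4\le n-3$, we get

$$Y\ge2n-1-N(6n-8)a\ge(2n-1)(1-3Na)>0.$$

Therefore

$$\frac3{4n-2}<t\le\frac{3}{4n-2}\cdot\frac{1+na}{1-3Na}<\frac3{4n-2}\cdot\frac1{1-4Na},$$

which is (8). ∎

### Proof of Proposition 4

*Part (i).* Fix a network and a pair. Every firm has $a_l\ge a_i/2$, and $V>0$. It therefore suffices to prove $q_jV>q_iC$.

A firm $l\in J$ has $m_l-1$ non-partners. One of them is $i$, which is not linked to $j$ in $\mathbf G_{-ij}$. By (1), Lemma 1 and $\xi\le\frac12$,

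$$q_j\le q_l+(m_l-2)\xi u\le m_lq_l/2.$$

Hence $x_l=Na_lm_lq_l\ge\tau q_j$. Also $x_j\ge\frac{s+1}2\tau q_j$. Since $|J|+\frac{s+1}2=m+\frac{\nu-\mu}2$, (A4) yields

$$\frac{q_i}{q_j}\le(1+\nu\xi)\Big(1+\frac{2+\mu-\nu}{2}\,\chi\Big),\qquad \chi:=\frac{\tau}{1-(m+1)\tau}\le\frac\xi n\le\frac5{68}. \tag{A6}$$

*Case 1: $s\ge2$.* If $\nu=0$, then $\mu\ge1$ and (A6) gives $q_i/q_j\le1+\frac32\mu\chi$. If $\nu\ge1$, then $\nu\xi\le1$ gives $q_i/q_j\le1+\nu\xi+(1+\mu)\chi$. Since $\xi+\chi\le\frac{25}{68}<\frac38$, in both cases

$$q_i/q_j\le1+\tfrac38\nu+\tfrac14\mu.$$

Lemma 4(b) and (c) now give $q_jV\ge q_iV_1>q_iC$.

In the remaining cases $s=1$, so $V=V_1$ and $q_i\le(1+\chi)q_j$. It is then enough to show

$$V_1>(1+\chi)C. \tag{A7}$$

*Case 2: $s=1$ and $k\ge1$.* We first show that $V_1-C>4U$. For $k\ge2$, this is immediate from Lemma 4(b). For $k=1$, the other partner $l$ of $i$ is also linked to $j$, so $m_l\le n-2$. Lemma 2 and (A2) give $A=\sigma_l\le U-2U^2$. Since $4m+6=2/U$, Lemma 4(b) again gives $V_1-C>4U$.

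Next, $V_1=2N-3R<2n$ by (A10), and $m\le n-2$. Hence

$$\frac{\chi}{1+\chi}V_1=\frac{\tau V_1}{1-m\tau}<\frac{2nN}{1/\bar a-(n-2)N}\le4U.$$

The last inequality is equivalent to $2n^3-9n^2+7n+4\ge0$, which holds for $n\ge4$. This proves (A7).

*Case 3: $s=1$ and $k=0$.* Here $m=n-1$ and $A=0$. Firm $j$ is linked to everyone in $\mathbf G_{+ij}$, so $\sigma_j=a_jR\ge\frac38a_i$. Also $\sigma_j\le n\bar a$ by Lemma 2.

Each firm $l\ne i,j$ has $2\le m_l\le n-1$ and $\sigma_l\le0$. For such a firm, (A2) shows that the bracket in (A9) is at least

$$1-(n-3)L-\tfrac{n-1}2\,n\bar a\ge1-(n-2)L=\tfrac34.$$

Since $a_lm_l(N-m_l)\ge(n-1)a_i$, we obtain $E\ge\frac34(n-1)(n-2)a_i$. By (A14) and $n\ge4$,

$$\frac{V_1-C}{a_i}\ge\big(n-\tfrac12\big)^2+\tfrac32(n-1)^2(n-2)+\tfrac34(n^2-n-1)\ge\frac{19n^2-31n+10}4.$$

On the other hand, (A13) gives $C\le2n-1$, and $\chi\le(1+\xi)\tau<\frac43Na_i$. So $\chi C<\frac43N(2n-1)a_i$. Finally,

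$$\frac{19n^2-31n+10}4-\frac43N(2n-1)=\frac{25n^2-109n+46}{12}>0\qquad(n\ge4).$$

Thus $V_1-C>\chi C$, which is (A7).

*Part (ii).* Isolate firm 1 and let the other firms form a clique. For each absent link, firm 1 has $(m,s)=(n-1,1)$, and $\kappa(n-1,1)=\frac12$. By Proposition 2(ii) and Corollary 1, the network is stable once $\theta^2<1/(2\Lambda)$. This holds for all large $\phi$. ∎

### Proof of Proposition 5

Let $\kappa_0:=\kappa(n-2,n-1)$, $\kappa_1:=\kappa(n-1,n-1)$ and $\kappa_2:=\kappa(n-1,n-2)$. Then $\kappa_1/2<\kappa_0<\kappa_1<\kappa_2\le\frac12$. Choose $\theta_1=1$ and

$$\kappa_1<\theta_2^2<\kappa_2,\qquad \kappa_0<\theta_3^2/\theta_2^2<\kappa_1,\qquad \theta_l^2/\theta_3^2<\kappa(1,n-1)\quad(l\ge4).$$

It follows that $\theta_3^2<\kappa_0$. Take $\phi$ so large that these strict bounds on productivities still hold when the $\kappa$'s are multiplied or divided by $\Lambda$.

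Suppose $\mathbf G$ is stable, and apply Corollary 1 with Proposition 2(ii). Since $\kappa(1,n-1)$ is the smallest value of $\kappa$, firms 1, 2 and 3 have no links to other firms. Pairs among these three thus have $m,s\in\{n-2,n-1\}$, and $\theta_3^2<\kappa_0$ rules out the link $13$.

The pair $(1,2)$ then has $(m,s)=(n-1,\,n-1-G_{23})$, so $G_{12}=1-G_{23}$. The pair $(2,3)$ has $(m,s)=(n-1-G_{12},\,n-1)$, so $G_{23}=G_{12}$. These equations have no solution in $\{0,1\}$. ∎

### Proof of Proposition 6

By Corollary 1, each type forms a clique in any stable network. Among networks with this property, stability depends only on the pairs with $i$ high and $j$ low. Such pairs have $m\le n_L$ and $s\le n_H$, so

$$\kappa(1,n_H)\le\kappa(m,s)\le\kappa(n_L,1).$$

Proposition 2(ii) now gives (i) and (iv). In $\mathbf G^h$, an absent link has $(m,s)=(n_L,h)$, and a present link between types has $(m,s)=(1,h+1)$. This gives (ii) and (iii). ∎

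### Proof of Proposition 7

Uniqueness follows from Propositions 6(i) and 4(i). Put $a:=1/(N^2\phi)$ and $W_0:=n(n+2)/2$.

In any network, summing (4) gives $\sum_lq_l=n+\delta$, where $\delta:=\sum_la_lm_l(N-m_l)q_l>0$. Lemma 1 and (A1) give $m_lq_l\le n+2$. Since $\sum_lq_l^2\ge(n+\delta)^2/n$,

$$W\ge W_0+(n+2)\delta-\sum_la_lm_l^2q_l^2\ge W_0+(n+2)\sum_la_lm_ld_lq_l.$$

In $\mathbf G^{PA}$, the outputs of the two types satisfy

$$[1-Na\,n_H(n_L+1)]\,q_H=u=[1-Na\theta^2n_L(n_H+1)]\,q_L.$$

As $\theta^2<\frac12$, we have $q_H\ge q_L$, and so $q_H\ge(n+\delta)/n>1$. Keeping only the high types in the welfare bound and using (9), we get

$$W(\mathbf G^{PA})\ge W_0+(n+2)(n^2+2)a.$$

For the new profile, let $S:=\sum_la_l\le na$. Then $W(\mathbf G^C)=(W_0-S)/(1-S)^2<W_0/(1-2S)$. Since $S\le n\bar a$, we have $1/(1-2S)\le1+2/n^2$. Hence

$$W(\mathbf G^C)-W_0<\frac{n(n+2)S}{1-2S}\le(n+2)(n^2+2)a.\qquad∎$$

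### Lemmas

The lemmas assume (5). When a pair is fixed, they allow $a_j=0$ but require $a_i>0$.

**Lemma 1 (Output bounds).** *In every network, $0<u\le1$. For every firm $l$, $m_lq_l\le n(1+\xi)u$ and $0\le x_l\le\varepsilon\xi u$.*

*Proof.* The proof of Proposition 1 gives $u>0$ and $x_l\ge0$, and then (2) gives $u\le1$. Let $g(r):=r[1+(N-r)\xi]$. For integers $1\le r\le n$, (A1) implies

$$g(n)-g(r)=(n-r)[1-(r-1)\xi]\ge0,\qquad N\bar a\,g(n)=\xi.$$

Let $h$ maximize $x_h$. If $x_h>\xi u$, then

$$x_h\le N\bar a\,m_h[u+(N-m_h)x_h]<N\bar a\,g(m_h)\,x_h/\xi\le x_h,$$

which is impossible. So every $x_l$ is at most $\xi u$, and (1) gives $m_lq_l\le g(m_l)u\le g(n)u=n(1+\xi)u$. Multiplying by $Na_l\le\varepsilon N\bar a$ gives $x_l\le\varepsilon\xi u$. ∎

The next lemma constructs weights that measure how a shock to each firm's output is transmitted to firm $i$. In it, neighborhoods, the numbers $m_l$ and the matrix $\mathbf B^+$ refer to $\mathbf G_{+ij}$.

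**Lemma 2 (Signed weights).** *There is a vector $\sigma$ with $\sigma_i=1$ and $\sigma_l=\sum_h\sigma_hB^+_{hl}$ for $l\ne i$, such that*

$$0\le\sigma_l\le na_lm_l\le\varepsilon U\quad(l\in\mathcal N[i]\setminus\{i\}),\qquad -\varepsilon L\le\sigma_l\le0\quad(l\notin\mathcal N[i]).$$

*Proof.* Consider the box of vectors with $\sigma_i=1$, with $\sigma_l\in[0,U]$ for partners of $i$, and with $\sigma_l\in[-L,0]$ for the other firms. At most $n-2$ coordinates are negative, so the negative coordinates sum to at least $-\frac14$. Define $\sigma'_i:=1$ and $\sigma'_l:=\sum_h\sigma_hB_{hl}^+$ for $l\ne i$. We show that $\sigma'$ satisfies the stated bounds. Brouwer's theorem then gives the required fixed point. Write $r=m_l$.

If $l$ is a partner of $i$, then $r\le n-1$ and

$$\sigma_l'=a_lr\Big[r+r\sum_{h\in\mathcal N[l]\setminus\{i\}}\sigma_h-(N-r)\sum_{h\notin\mathcal N[l]}\sigma_h\Big]. \tag{A8}$$

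The two sums have $n-r$ and $r-1$ terms. The bracket is at least $\frac34r-nrU>0$, because $nU\le\frac35$. It is at most $r+r(n-r)U+\frac14(N-r)\le n$, because $rU\le\frac12$ and $N-r\le2(n-r)$. By (A2), $0\le\sigma_l'\le na_lr\le\varepsilon U$.

If $l\notin\mathcal N[i]$, then $r\ge2$ and

$$-\sigma_l'=a_lr(N-r)\Big[1+\sum_{h\notin\mathcal N[l],\,h\ne i}\sigma_h-\frac r{N-r}\sum_{h\in\mathcal N[l]}\sigma_h\Big]. \tag{A9}$$

The two sums have $r-2$ and $N-r$ terms. The bracket is at least $\frac34-rU>0$. Since $U\le2L$, it is at most $1+(r-2)U+rL\le L[4(n-3)+3r]$. Now use $r(N-r)\le N^2/4$, $r^2(N-r)\le4N^3/27$ and (A3) to obtain $0\le-\sigma_l'\le a_lL/\bar a\le\varepsilon L$. ∎

Fix such a vector $\sigma$. Let $A$ be the sum of $\sigma_l$ over the $k$ partners of $i$ other than $j$. Let $E$ be the sum of $-\sigma_l$ over the $m-1$ firms outside $\mathcal N[i]$. Put $R:=\sum_l\sigma_l=1+\sigma_j+A-E$. Then

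$$0\le A\le\varepsilon kU,\qquad 0\le E\le\varepsilon(m-1)L\le\tfrac\varepsilon4,\qquad \tfrac34\le R\le1+(n-1)U<\tfrac32. \tag{A10}$$

**Lemma 3 (Link deviation in an arbitrary network).** *Put $\gamma:=2(1-\lambda)$ and define*

$$V_1:=2N-3R,\qquad V:=V_1+\sum_{l\in I\cup O}(N-2R+N\sigma_l), \tag{A11}$$

$$\begin{aligned}C:={}&(2m+1)\frac{2\lambda}{1+\lambda}+(4m+2+\gamma m^2)(A+\sigma_j)\\&+[2n-4m+\gamma m(N-m)]E-2N(m+1)\sigma_j.\end{aligned} \tag{A12}$$

*Then $2(R/q_i^+)(q_i^+-\lambda q_i)=2a_jq_jV-a_iq_iC$.*

*Proof.* Let $\mathbf B^-$ be the matrix of $\mathbf G_{-ij}$, and let $H$ refer to $\mathbf G_{+ij}$. Subtracting the two systems (4) gives

$$(\mathbf I-\mathbf B^+)(\mathbf q^+-\mathbf q)=(\mathbf B^+-\mathbf B^-)\mathbf q.$$

Only columns $i$ and $j$ of $\mathbf B^+-\mathbf B^-$ can be nonzero. Their entries in row $h$ are, respectively,

$$a_i\big[-(2m+1)+NH_{hi}+N(m+1)\mathbb 1_{h=j}\big],\qquad a_j\big[-(2s+1)+NH_{hj}+N(s+1)\mathbb 1_{h=i}\big].$$

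By Lemma 2, the row vector $\sigma^\top(\mathbf I-\mathbf B^+)$ vanishes outside coordinate $i$, where it equals

$$D:=1-a_im^2-a_i\,[m^2(A+\sigma_j)+m(N-m)E].$$

Multiplying $(\mathbf I-\mathbf B^+)\mathbf q^+=\mathbf 1$ by $\sigma^\top$ shows that $D=R/q_i^+$. Multiplying the difference equation by $\sigma^\top$, and using $|I\cup O|=s-1$, gives

$$D(q_i^+-q_i)=a_jq_jV-a_iq_i\,[(2m+1)R+NE-N(m+1)\sigma_j].$$

Double this equation and add $\gamma Dq_i$ to both sides. The claim follows from $\gamma(1-a_im^2)=2a_i(2m+1)/(1+\lambda)$. ∎

**Lemma 4 (Bounds on the two coefficients).**

*(a) $|V-b|\le\varepsilon b/2$, and*

$$(2m+1)(1-\tfrac\varepsilon2)-2nNa_jb\le C\le(2m+1)(1+\tfrac32\varepsilon).$$

*(b) $V_1>\max\{C,0\}$. If $n\ge4$, then $V_1-C>2k(k-1)U+(4m+6)(kU-A)$.*

*(c) If $n\ge4$, then $V\ge(1+\frac38\nu+\frac14\mu)V_1$.*

*Proof.* Let $\zeta:=1-\lambda^2=(2m+1)a_i/(1-a_im^2)$. Since $1/\bar a-(n-1)^2\ge2n(n-1)^2$,

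$$(2m+1)a_i\le\zeta\le\frac{\varepsilon}{(n-1)^2}\Big(1-\frac1{2n}\Big).$$

Hence $\lambda^2\ge[1-\frac1{2(n-1)^2}]^2$, that is, $\gamma\le(n-1)^{-2}$. As $N^2/4\le(n-1)^2$, both $\gamma m^2$ and $\gamma m(N-m)$ lie in $[0,1]$. Moreover,

$$\frac{2\lambda}{1+\lambda}=1-\frac\zeta{(1+\lambda)^2}\in\Big[1-\frac\varepsilon4,\ 1-\frac{(2m+1)a_i}4\Big].$$

Substituting into (A12) gives

$$\begin{aligned}C\le{}&2m+1-(m+\tfrac12)^2a_i+(4m+3)A\\&+(2n-4m+1)E-[2(n-1)(m+1)+1]\sigma_j.\end{aligned} \tag{A13}$$

Since $V_1=2n-1-3(A+\sigma_j-E)$ and $m=n-1-k$,

$$\begin{aligned}V_1-C\ge{}&(m+\tfrac12)^2a_i+2k-(4m+6)A\\&+(2n-2-4k)E+[2(n-1)(m+1)-2]\sigma_j.\end{aligned} \tag{A14}$$

*(a)* Expanding (A11) gives $V=b+\sum_{l\ne i}\beta_l\sigma_l$, where $\beta_l=n-2s$ on $I\cup O$ and $\beta_l=-(2s+1)$ elsewhere. Thus $-b\le\beta_l\le b/2$. Since $L\le2U$, each of the $n-1$ terms is at least $-\varepsilon bU$, so $V\ge b-\varepsilon b/2$. Among $l\ne i$, the positive $\sigma_l$ sum to at most $\varepsilon/2$ and the negative ones to at least $-\varepsilon/4$. So $V\le b+\varepsilon b/2$.

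For the upper bound on $C$, use (A13). We have $(4m+3)A\le\frac76(2m+1)\varepsilon$. If $m=1$, then $E=0$. Otherwise,

$$(2n-4m+1)E\le2(n-2)\,\varepsilon(m-1)L\le\tfrac14(2m+1)\varepsilon.$$

For the lower bound, use (A12) together with

$$(2n-4m)E\ge-2mE\ge-\tfrac14(2m+1)\varepsilon,\qquad \sigma_j\le na_js\le a_jb.$$

*(b)* By (A10), $V_1>0$. The identity $2k-(4m+6)kU=4k(k-1)U$ and (A14) give

$$V_1-C>4k(k-1)U+(4m+6)(kU-A)+(2n-2-4k)E.$$

The last term is at least $-2k(k-1)L$. This is clear if $2n-2-4k\ge0$. Otherwise $m-1=n-2-k<k$, so $E\le kL$, while $4k+2-2n\le2(k-1)$ because $k\le n-2$. Both claims now follow, since $L\le2U$ for all $n\ge3$ and $L\le U$ for $n\ge4$.

*(c)* By (A10), $R\le2N/7$: for $n=4$ the bound there is $10/7$, and for $n\ge5$ we have $\frac32<2N/7$. For $l\in I$, $\sigma_l\ge0$, so the summand in (A11) is at least $N-2R\ge\frac38(2N-3R)$. For $l\in O$, $\sigma_l\ge-\frac18$, so the summand is at least $\frac78N-2R\ge\frac14(2N-3R)$. Summing over $I\cup O$ proves the claim. ∎
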